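# Seed-coefficient directions in functional single-index regression: optimal prediction without recovery of the index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direction of a Functional Single-Index Model (FSIM) is often searched among normalized splines with B-spline coefficients in $\{-1,0,1\}$. This paper studies what that restriction costs as the number $N$ of knot intervals grows. Outside an explicit exceptional class, no candidate approaches the true direction. Nevertheless, the cross-validated $k$-Nearest Neighbours ($k$NN) predictor reaches the one-dimensional rate, and a smoothed version of the selected direction is consistent. For smooth curves the approximation error is of an arithmetic nature. For a generic direction, and up to logarithms, it is $N^{-2}$ for the worst $N$, $N^{-3}$ for most $N$, and $D^{-7/2}$ for the best $N\le D$. These orders hold for every finite set of rational coefficients containing $\{-1,0,1\}$, and they are improved by adding $\pm\sqrt2$. They determine the number of knots needed for optimal prediction.

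## 1 Introduction

The FSIM relates a scalar response $Y$ to a random curve $X\in L^2[0,1]$ through
$$Y=r(\langle\theta_0,X\rangle)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0,\qquad\|\theta_0\|=1. \tag{1}$$
The link $r$ is one-dimensional, but the direction $\theta_0$ must be found in an infinite-dimensional space. Ait-Saïdi et al. (2008) studied its selection by cross-validation in a finite set of candidates. Novo, Aneiros and Vieu (2019) developed the $k$NN version and obtained pointwise rates that are uniform in $k$ and in the candidate. Their theory assumes polynomially many candidates, all lying in a shrinking neighbourhood of $\theta_0$. Their implementation, following Ait-Saïdi et al., uses all the splines whose coefficients belong to a fixed set of "seeds", usually $\{-1,0,1\}$.

We ask whether the implemented procedure works when $\theta_0$ is not itself a candidate. Other asymptotic results that we know for (1) leave the coefficients free: Chen, Hall and Müller (2011) gave polynomial prediction rates, and Balasubramanian, Müller and Sriperumbudur (2022) gave rates for the direction under Gaussian designs. In finite dimension, Gaïffas and Lecué (2007) reached optimal rates with a grid of directions that becomes dense. The seed sets do not become dense, and to our knowledge their approximation properties have not been studied.

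The procedure works because a rapidly oscillating ternary sequence can imitate a real one after integration against a curve. This is the principle of $\Sigma\Delta$ quantization (Daubechies and DeVore 2003; Güntürk 2003), which Hu and Yu (2003) connected with perfect splines. On a bounded domain, the accuracy of $\Sigma\Delta$ schemes is known to be limited by boundary terms (Bodmann, Paulsen and Abdulbaki 2007; Graf, Krahmer and Krause-Solberg 2019; Wang 2026). We consider the best coefficient sequence rather than a given scheme. Moreover, in the FSIM the unknown link leaves the *scale* of the spline free, and cross-validation leaves the *number of knots* free. These two freedoms lead to a problem of Diophantine approximation, whose exponents we determine.

Section 2 defines the procedure. Section 3 gives the approximation results, and Section 4 turns them into upper and lower bounds for prediction. Section 5 discusses practical consequences, and Section 6 lists open questions. The proofs are in the Appendix.

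## 2 The sets of directions

### 2.1 Motivation

Fix an order $l\ge1$, a point $t_0\in(0,1)$ and a finite set of seeds $\mathcal C\supset\{-1,0,1\}$. For $N\ge1$, let $e_1,\dots,e_{N+l-1}$ be the right-continuous B-splines of order $l$ on $[0,1]$, with simple interior knots $j/N$ and boundary knots of multiplicity $l$. The candidates in Section 5 of Novo et al. (2019) are
$$\Theta_N=\{g/\|g\|:g\in\mathcal G_N\},\qquad \mathcal G_N=\Big\{g=\sum_j\beta_je_j:\ \beta_j\in\mathcal C,\ g(t_0)>0\Big\}.$$
Their simulations draw $\theta_0$ from this set. Their data analysis selects $N$ by cross-validation and interprets the bumps of the selected direction. Both prediction and recovery of $\theta_0$ are therefore of interest.

### 2.2 The statistics

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with $n\ge2$. Let $\hat r_{k,\theta}(x)$ be the average of the $Y_i$ corresponding to the $k$ smallest values of $|\langle\theta,X_i-x\rangle|$. This is the $k$NN statistic with uniform kernel. Writing $\hat r^{(-i)}_{k,\theta}$ for its leave-one-out version, put
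$$CV(k,\theta)=n^{-1}\sum_{i=1}^n\big(Y_i-\hat r^{(-i)}_{k,\theta}(X_i)\big)^2.$$
Given a non-empty set $\mathcal N\subset\{1,\dots,D\}$, let $(\hat k,\hat\theta)$ minimize $CV$ over $1\le k<n$ and $\theta\in\bigcup_{N\in\mathcal N}\Theta_N$. With $m(x)=r(\langle\theta_0,x\rangle)$, the prediction loss is
$$\mathcal L_n=\int\big(\hat r_{\hat k,\hat\theta}(x)-m(x)\big)^2\,dP_X(x).$$

## 3 Asymptotic results

### 3.1 Presentation and general notation

Functions on $[0,1]$ are extended by zero, and $\mathcal F$ is the Fourier transform. Fix $s>0$ and set
$$\|f\|_{\pm s}^2=\frac1{2\pi}\int(1+\omega^2)^{\pm s}|\mathcal Ff(\omega)|^2d\omega.$$
The norm $\|\cdot\|_{-s}$ is the relevant one for prediction. If $X$ is a Matérn process, with spectral density proportional to $(1+\omega^2)^{-s}$ and $s>1/2$, then $\operatorname{Var}\langle f,X\rangle$ is proportional to $\|f\|_{-s}^2$. Larger values of $s$ mean smoother curves.

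Since $\hat r_{k,\theta}$ does not change when $\theta$ is rescaled, we study
$$E_N=\inf_{\lambda\in\mathbb R,\ g\in\mathcal G_N}\|\theta_0-\lambda g\|_{-s},\qquad E_D^*=\min_{N\le D}E_N.$$
We write $\mu_\nu(f)=\int_0^1t^\nu f(t)\,dt$ and $\mu_\nu=\mu_\nu(\theta_0)$. The letters $c$ and $C$ denote positive constants that never depend on $n$, $N$, $\mathcal N$ or $D$.

### 3.2 The case of the $L^2$ distance

Call $f$ *exceptional* if it is a multiple of an element of some $\mathcal G_N$, or if there is $\lambda\in\mathbb R$ such that $f(t)\in\lambda\mathcal C$ almost everywhere.

**Proposition 3.1.** *The closure in $L^2[0,1]$ of $\{\lambda g:\lambda\in\mathbb R,\ g\in\bigcup_N\mathcal G_N\}$ is the set of exceptional functions.*

**Remark 3.2.** If $\theta_0$ is not exceptional, its angle with every candidate is bounded away from zero, uniformly in $N$. This covers every continuous direction that is not a spline. No selection rule is then consistent for $\theta_0$, and not even one candidate meets the shrinking-neighbourhood assumption of Novo et al. (2019).

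### 3.3 The case of the predictive distance

#### 3.3.1 Assumptions

***About the direction.*** We assume that
$$\theta_0\text{ is bounded and not exceptional.} \tag{2}$$
For the finer results we also assume that
$$\mu_0\ne0\quad\text{and}\quad(\xi_1,\xi_2):=(\mu_1/\mu_0,\ \mu_2/\mu_0)\notin\mathcal Z, \tag{3}$$
where $\mathcal Z\subset\mathbb R^2$ is the universal Lebesgue-null set of Lemma A.7.

***About the seeds.*** For the same results we assume that
$$\mathcal C\subset\mathbb Q. \tag{4}$$

Assumption (3) expresses genericity. For any bounded $f$, it holds for the direction of $f(t)+a_0+a_1t+a_2t^2$ for almost every $(a_0,a_1,a_2)$. No smoothness of $\theta_0$ is required.

#### 3.3.2 Main results

**Theorem 3.3.** *Under (2):*

*(a) For every $N$, $\ cN^{-s}\le E_N\le C(N^{-s}+N^{-2})$. The upper bound holds for every bounded $\theta_0$.*

*If (3) and (4) also hold, then:*

*(b) For infinitely many $N$, $\ E_N\ge c(N^{-s}+N^{-2})$.*

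*(c) For all $N$ in a set of natural density one,*
$$c\big(N^{-s}+N^{-3}(\log N)^{-2}\big)\le E_N\le C\big(N^{-s}+N^{-3}(\log N)^2\big).$$

*(d) For every $D\ge2$,*
$$c\big(D^{-s}+D^{-7/2}(\log D)^{-1}\big)\le E_D^*\le C\big(D^{-s}+D^{-7/2}(\log D)^2\big).$$

**Proposition 3.4.** *If $\mathcal C\supset\{0,\pm1,\pm\sqrt2\}$, then $E_N\le C(N^{-s}+N^{-4})$ for every bounded $\theta_0$ and every $N$.*

**Remark 3.5.** The exponents can be guessed by counting. With rational seeds, $\mu_\nu(g)$ takes $O(N^{\nu+1})$ values. The scale-free ratio $\mu_1(g)/\mu_0(g)$ therefore takes $O(N^3)$ values on the line. As $N$ runs up to $D$, the pair $(\mu_1(g),\mu_2(g))/\mu_0(g)$ takes $O(D^7)$ values in the plane, which suggests a spacing of $D^{-7/2}$. The theorem shows that these spacings are attained, and that the only other obstruction is the term $N^{-s}$.

## 4 Data-driven parameters selection

### 4.1 Additional assumptions

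***About the model.*** Let $F$ be the distribution function of $\langle\theta_0,X\rangle$. For some $\sigma\in(0,1]$ and $\beta_0\in(0,1]$,
$$|Y|\le1,\quad\mathbb E(\varepsilon^2|X)\ge\sigma^2,\quad F\text{ is Lipschitz},\quad|r(u)-r(v)|\le C|F(u)-F(v)|^{\beta_0}. \tag{5}$$

***About the functional explanatory variable.*** For every non-zero $f\in L^2[0,1]$,
$$\langle f,X\rangle\text{ has no atom},\qquad\operatorname{Var}\langle f,X\rangle\le C\|f\|_{-s}^2. \tag{6}$$
For the lower bounds we add that
$$X\text{ is Gaussian},\qquad\operatorname{Var}\langle f,X\rangle\ge c\|f\|_{-s}^2\ \text{ for all }f,\qquad r\text{ is not constant}. \tag{7}$$

Gaussian Matérn processes satisfy all the conditions on $X$. For a Gaussian index, the last condition in (5) holds when $r$ is $\beta_0$-Hölder and constant on each side of a bounded interval. It also holds for Hölder links when the index is supported on an interval where its density is bounded above and below. No small-ball condition is imposed on the candidates.

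### 4.2 The results

**Theorem 4.1.** *(a) Under (5) and (6),*
$$\mathbb E\mathcal L_n\le C\Big(n^{-2\beta_0/(2\beta_0+1)}+\min_{N\in\mathcal N}E_N^{2\beta_0}+\frac Dn\Big).$$
*(b) If (7) also holds, then for every direction $\theta$ and every measurable $\varphi$,*
$$\int\big(\varphi(\langle\theta,x\rangle)-m(x)\big)^2dP_X(x)\ge c\inf_\lambda\|\theta_0-\lambda\theta\|_{-s}^2.$$
*In particular $\mathcal L_n\ge c\min_{N\in\mathcal N}E_N^2$, and the same is true for any other smoother and selection rule.*

**Corollary 4.2.** *Assume (5) and (6) with $s\ge1$, and take $\mathcal N=\{1,\dots,\lceil n^{1/(2\beta_0+1)}\rceil\}$. For every bounded $\theta_0$,*
$$\mathbb E\mathcal L_n=O\big(n^{-2\beta_0/(2\beta_0+1)}\big).$$

**Corollary 4.3.** *Assume (2)–(7) with $s>1$ and $\beta_0=1$, and put $\tau=\min(s,7/2)$.*

*(a) Let $\mathcal N=\{1,\dots,\lceil n^\gamma\rceil\}$. If $1/(3\tau)<\gamma\le1/3$, then $\mathbb E\mathcal L_n=O(n^{-2/3})$. If $0<\gamma<1/(3\tau)$, then $\mathbb E\mathcal L_n=n^{-2\tau\gamma+o(1)}$.*

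*(b) If the number of candidates is at most $n^\alpha$ for a fixed $\alpha$, then $\mathcal L_n\ge(\log n)^{-2\tau-o(1)}$.*

**Remark 4.4.** Corollary 4.2 gives the usual optimal rate for a known direction, with no logarithmic loss, even though $\hat\theta$ generally stays away from $\theta_0$. Corollary 4.3(b) shows that the polynomial cardinality assumed by Novo et al. (2019) allows only logarithmic rates for seed sets. Larger sets are handled through the remainder $D/n$, which is linear in the logarithm of the number of candidates. For comparison, Azadkia (2019) bounds the in-sample cost of cross-validating $k$, with a single metric and under weaker assumptions, by a term of order $\sqrt{\log n/n}$.

## 5 Practical issues

***The number of knots.*** Take $s\ge7/2$ in the setting of Corollary 4.3. Up to logarithms, the rate $n^{-2/3}$ needs $n^{2/21}$ knots when their number is cross-validated. A single prescribed $N$ must be of order $n^{1/9}$ if it is typical, and of order $n^{1/6}$ if it is one of the values in Theorem 3.3(b).

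***The set of seeds.*** Refining the seeds to $\{0,\pm\frac12,\pm1\}$ changes none of these exponents. The set $\{0,\pm1,\pm\sqrt2\}$ has the same size, and for $s\ge4$ any $N$ of order $n^{1/12}$ then suffices.

***The interpretation of $\hat\theta$.*** The selected direction should be smoothed before its shape is read. Let $S_\Omega$ be the convolution with $\sin(\Omega t)/(\pi t)$. Let $\tilde\theta_n$ be the restriction of $S_{\Omega_n}\hat\theta$ to $[0,1]$, normalized to have norm one.

**Corollary 5.1.** *In the setting of Corollary 4.2, assume (7). If $\Omega_n\to\infty$ and $\Omega_n^{s}\,n^{-\beta_0/(2\beta_0+1)}\to0$, then $\min_\pm\|\tilde\theta_n\pm\theta_0\|\to0$ in probability.*

## 6 Some tracks for future work

The results are asymptotic and the constants in our construction are large, so they do not quantify the error with a handful of knots. Exhaustive minimization of $CV$ is exponential in $D$, and faster searches would be useful. We have not treated non-uniform kernels in Theorem 4.1(a), nor shown that its term $D/n$ is necessary. The exact exponents for irrational seeds also remain open.

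## A Appendix: Proofs

The intervals $[j/N,(j+1)/N)$ are called *cells*. We denote by $\Pi_N$ the orthogonal projection on the functions that are constant on cells, and by $|x|_{\mathbb Z}$ the distance from $x$ to $\mathbb Z$.

### A.1 Some auxiliary results

**Lemma A.1** (de Boor 2001, Chapter IX). *The $e_i$ are non-negative and sum to one. The $l$ of them that do not vanish on a given cell are linearly independent there. The functions $u\mapsto e_i((j+u)/N)$, $0<u<1$, belong to a finite family of polynomials with rational coefficients, depending only on $l$.*

The last assertion follows from the Cox–de Boor recursion: after dilation by $N$, consecutive knots are integers differing by $0$ or $1$.

**Lemma A.2** (Hoeffding's inequality; Hanson–Wright inequality, Rudelson and Vershynin 2013). *Let $\varepsilon$ have independent centred coordinates bounded by $2$. For a vector $b$, a matrix $A$ and $x>0$, each of the following holds with probability at least $1-2e^{-x}$:*
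$$|b^\top\varepsilon|\le C|b|\sqrt x,\qquad|\varepsilon^\top A\varepsilon-\mathbb E\,\varepsilon^\top A\varepsilon|\le C(\|A\|_F\sqrt x+\|A\|_{op}\,x).$$

**Lemma A.3** (Gebelein 1941). *If $(U,V)$ is Gaussian with correlation $\rho$ and $r(U)\in L^2$, then $\operatorname{Var}\mathbb E(r(U)|V)\le\rho^2\operatorname{Var}r(U)$.*

**Lemma A.4** (Dirichlet; Khintchine; see Harman 1998). *For $x\in\mathbb R$ and $H\ge1$, some integer $1\le q\le H$ satisfies $|qx|_{\mathbb Z}\le1/H$. For almost every $x$, $\liminf_{q\to\infty}q|qx|_{\mathbb Z}=0$.*

### A.2 Proof of Proposition 3.1

Suppose that $\lambda_ig_i\to f$ with $g_i\in\mathcal G_{N_i}$. If $(N_i)$ has a bounded subsequence, then $f$ lies in a finite union of lines $\mathbb Rg$ and is exceptional.

Otherwise, let $A_i$ be the union of the cells on which $g_i$ is not constant. Only finitely many rescaled polynomial pieces occur, so $\int g_i^2\le C\int(g_i-\Pi_{N_i}g_i)^2$ on each such cell. Hence
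$$\|\lambda_ig_i1_{A_i}\|\le C\big(\|\lambda_ig_i-f\|+\|f-\Pi_{N_i}f\|\big)\to0.$$
On any other cell the active coefficients are all equal, by Lemma A.1, so the value of $g_i$ belongs to $\mathcal C$. Thus $f$ is a limit of functions with values in $\lambda_i\mathcal C$. Along a subsequence, the convergence holds almost everywhere and $\lambda_i\to\lambda\in[-\infty,\infty]$. If $\lambda$ is finite, then $f\in\lambda\mathcal C$ almost everywhere. If not, $f=0$.

Conversely, a $\mathcal C$-valued function is an $L^2$ limit of $\mathcal C$-valued step functions. Given such a step function, let $\beta_j$ be its value at a point of the support of $e_j$, except that $\beta_j=1$ when $e_j(t_0)>0$. The resulting element of $\mathcal G_N$ is uniformly bounded and agrees with the step function outside a set of measure $O(1/N)$. ∎

### A.3 Proof of Theorem 3.3

The proof rests on three lemmas. The first shows that a small function whose first four moments lie on a lattice can be quantized with no boundary error.

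**Lemma A.5.** *There are positive integers $Q,N_0$ and a constant $c_0>0$, depending only on $l$ and $t_0$, with the following property. Let $N\ge N_0$, and suppose that*
$$\|f\|_\infty\le c_0,\qquad N^{\nu+1}\mu_\nu(f)\in\mathbb Z\quad(0\le\nu\le3). \tag{8}$$
*Then there is a spline $g$ with coefficients in $\{-1,0,1\}$ such that $g(t_0)>0$ and*
$$\|Qf-g\|_{-s}\le C(N^{-s}+N^{-4}).$$
*If $\tilde f$ also satisfies (8), there is a spline $\tilde g$ with coefficients in $\{-1,0,1\}$ that satisfies the same bound for $\tilde f$, vanishes at $t_0$, and uses none of the B-splines used by $g$.*

**Lemma A.6.** *(i) Let $\theta_0$ be bounded and $\kappa_0=c_0/(2\|\theta_0\|_\infty)$. For large $N$ and all $0<\kappa\le\kappa_0$,*
$$E_N\le\frac C\kappa\Big(N^{-s}+N^{-4}+\sum_{\nu=0}^2N^{-\nu-1}|\kappa N^{\nu+1}\mu_\nu|_{\mathbb Z}\Big).$$
*(ii) Under (2), $E_N\ge cN^{-s}$ for all $N$.*

For $(\xi_1,\xi_2)\in\mathbb R^2$ and an integer $K\ge1$, define
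$$\Delta_N=\min\Big\{\max_{\nu=1,2}\Big|\xi_\nu-\frac{P_\nu}{P_0N^\nu}\Big|:\ P_\nu\in\mathbb Z,\ |P_\nu|\le KN^{\nu+1}\ (\nu=0,1,2),\ P_0\ne0\Big\}.$$

**Lemma A.7.** *There is a null set $\mathcal Z\subset\mathbb R^2$ outside which the following hold for every $K$.*

*(i) $\Delta_N\ge N^{-2}/(8K)$ for infinitely many $N$.*

*(ii) For $N$ in a set of density one, $\Delta_N\ge N^{-3}(\log N)^{-2}$, and some integer $q\in[N/(2K),N/K]$ satisfies $|qN\xi_1|_{\mathbb Z}\le(\log N)^2/N$.*

*(iii) $\Delta_N\ge N^{-7/2}/\log N$ for all large $N$.*

*(iv) For every large power of two $D$, there are integers $N\in(D/2,D]$ and $q\in(D/(4K),D/(2K)]$ with*
$$|qN\xi_1|_{\mathbb Z}\le D^{-3/2}(\log D)^2,\qquad|qN^2\xi_2|_{\mathbb Z}\le D^{-1/2}(\log D)^2.$$

We first deduce the theorem. For large $N$, some $\kappa\in[\kappa_0/2,\kappa_0]$ satisfies $\kappa N\mu_0\in\mathbb Z$. Lemma A.6 then gives (a). Here and below, finitely many values of $N$ are absorbed in the constants, because $E_N\le1$ and, under (2), $E_N>0$.

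Now assume (3) and (4). By Lemma A.1, there is a positive integer $Q_1$ such that $P_\nu=Q_1N^{\nu+1}\mu_\nu(g)$ is an integer for all $N$, all $g\in\mathcal G_N$ and $\nu\le2$. The $g$ are uniformly bounded, so $|P_\nu|\le KN^{\nu+1}$ for a large fixed $K$.

Testing against a smooth compactly supported extension of $t^\nu$ gives $|\mu_\nu(f)|\le C\|f\|_{-s}$. An optimal pair $(\lambda,g)$ therefore satisfies $|\mu_\nu-\lambda\mu_\nu(g)|\le CE_N$. Since $E_N\to0$ and $\mu_0\ne0$, we may take ratios for large $N$, which gives
$$E_N\ge c\,\Delta_N.$$
Together with Lemma A.6(ii) and Lemma A.7(i)–(iii), this proves the lower bounds in (b), (c) and (d).

For the upper bounds, enlarge $K$ so that $1/(K|\mu_0|)\le\kappa_0$. For an integer $q\in[N/(4K),N/K]$, Lemma A.6(i) with $\kappa=q/(N|\mu_0|)$ gives
$$E_N\le C\big(N^{-s}+N^{-4}+N^{-2}|qN\xi_1|_{\mathbb Z}+N^{-3}|qN^2\xi_2|_{\mathbb Z}\big).$$
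Lemma A.7(ii) now yields (c). Lemma A.7(iv), applied to the largest power of two not exceeding $D$, yields (d). ∎

#### A.3.1 Proof of Lemma A.5

Call a function *negligible* if it is a sum $\sum f_i$ with the following properties:

- each $f_i$ is bounded by $C$ and has $\mu_0(f_i)=\dots=\mu_3(f_i)=0$;
- each $f_i$ is supported by a subinterval of $[0,1]$ of length at most $C/N$;
- no point belongs to more than $C$ of these intervals.

The fourth primitive $u_i$ of $f_i$ is then supported by the same interval and bounded by $CN^{-4}$. Hence $\|\sum f_i\|\le C$ and $\|\sum f_i\|_{-4}\le\|\sum u_i\|\le CN^{-4}$. Hölder's inequality gives $\|\sum f_i\|_{-s}\le CN^{-\min(s,4)}$. It thus suffices to make $Qf-g$ negligible.

Let $B$ be the cardinal B-spline of order $l$, supported by $[0,l]$. The functions $B_j(t)=B(Nt-j)$, $0\le j\le N-l$, are among the $e_i$, and
$$N^{\nu+1}\mu_\nu(B_j)=\int(u+j)^\nu B(u)\,du=:\pi_\nu(j).$$
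The polynomial $\pi_\nu$ is monic, has degree $\nu$ and has rational coefficients. Consequently,
$$\textstyle\sum c_jB_j\text{ has vanishing moments of orders }0,\dots,3\text{ whenever }(1-z)^4\text{ divides }\sum c_jz^j. \tag{9}$$

Put $M=256+l$ and $L=16M$. Choose $j_0$ with $B_{j_0}(t_0)>0$, and let $j_*\in\{0,\dots,L-1\}$ be its residue modulo $L$. Define $\phi_i=B_{j_*+iL}$ for $0\le i\le I$, where $I$ is the largest integer with $j_*+(I+1)L\le N-l$. For $N\ge N_0$ we have $I\ge4$ and $B_{j_0}=\phi_{i_0}$ for some $i_0$.

Choose $Q$ so that, for every possible $j_*$ and every $\nu\le3$, the polynomial $j\mapsto Q\binom{(j-j_*)/L}{\nu}$ is an integer combination of $\pi_0,\dots,\pi_3$.

*Step 1: real coefficients.* For the cell starting at $p/N$, choose four consecutive $\phi_i$ supported within distance $C/N$ of it. The $4\times4$ matrix with entries
$$N^{\nu+1}\int(t-p/N)^\nu\phi_i(t)\,dt=\pi_\nu(j_*+iL-p)$$
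has a non-zero Vandermonde determinant and belongs to a finite set depending only on $l$. So some combination of these $\phi_i$, with coefficients bounded by $CQ\|f\|_\infty$, has the same first four moments as the restriction of $Qf$ to the cell.

Summing over the cells gives numbers $|y_i|\le CQ\|f\|_\infty$ such that $Qf-\sum y_i\phi_i$ is negligible. Fix $c_0$ so that $|y_i|<1$.

*Step 2: integer coefficients.* By (8), $\sum_iy_i\pi_\nu(j_*+iL)\in Q\mathbb Z$ for $\nu\le3$. The choice of $Q$ gives $\sum_iy_i\binom i\nu\in\mathbb Z$ for $\nu\le3$. These are the first Taylor coefficients at $1$ of $y(z)=\sum y_iz^i$. Therefore
$$y(z)=y^\circ(z)+(1-z)^4w(z),$$
where $y^\circ\in\mathbb Z[z]$ has degree at most $3$ and $w\in\mathbb R[z]$ has degree at most $I-4$.

Round the coefficients of $w$ to nearest integers, obtaining $\bar w$, and put $\sum a_iz^i=y^\circ(z)+(1-z)^4\bar w(z)$. The $a_i$ are integers with $|a_i-y_i|\le8$, so $|a_i|\le8$. Moreover,
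$$\sum_i(y_i-a_i)\phi_i=\sum_i(w_i-\bar w_i)\sum_{v=0}^4(-1)^v\binom4v\phi_{i+v},$$
which is negligible by (9).

*Step 3: ternary coefficients.* We use Prouhet's classical polynomial
$$T(z)=(1-z)(1-z^2)(1-z^4)(1-z^8)=1-\sum_{v=1}^{15}\tau_vz^v,\qquad\tau_v=\pm1.$$
For $0\le u\le16$, put
$$\phi_{i,u}=\sum_{v=1}^{15}\tau_vB_{j_*+iL+v(M+u)}.$$
Since $(1-z)^4$ divides $T(z^{M+u})$, (9) shows that $\phi_{i,u}$ and $\phi_i$ have the same first four moments.

As $vu\le240<M$, the numbers $v(M+u)$ are distinct, and they lie in $[l,L-l]$. Hence the $\phi_{i,u}$ use pairwise disjoint sets of B-splines, none of which is a $\phi_i$. They all vanish at $t_0$, because the indices they use differ from $j_0$ by at least $l$. Set
$$g=\sum_i\operatorname{sign}(a_i)\sum_{u=1}^{|a_i|}\phi_{i,u}+(\phi_{i_0}-\phi_{i_0,0}).$$
Its coefficients belong to $\{-1,0,1\}$, its value at $t_0$ is $B_{j_0}(t_0)>0$, and $g-\sum a_i\phi_i$ is negligible.

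For $\tilde g$, repeat the construction for $\tilde f$ with $\phi_{i,u+8}$ in place of $\phi_{i,u}$, and omit the last bracket. ∎

#### A.3.2 Proof of Lemma A.6

(i) Any four numbers $d_0,\dots,d_3$ are the moments on $[0,1]$ of a polynomial $p$ of degree at most three, and
$$\|p\|_\infty\le C\max_\nu|d_\nu|. \tag{10}$$
Choose $d_\nu$ so that $N^{\nu+1}(\kappa\mu_\nu+d_\nu)$ is an integer nearest to $\kappa N^{\nu+1}\mu_\nu$. Then $\|p\|_\infty\le C/N$, so $f=\kappa\theta_0+p$ satisfies (8) for large $N$. Lemma A.5 gives
$$\|\theta_0-g/(Q\kappa)\|_{-s}\le C\kappa^{-1}(N^{-s}+N^{-4}+\|p\|_\infty).$$
The claim follows from (10) and $|d_3|\le N^{-4}$.

(ii) By Proposition 3.1, $\|\theta_0-\lambda g\|\ge\delta>0$ for all $\lambda$, $N$ and $g\in\mathcal G_N$. Put $\eta_N=\|\theta_0-\Pi_N\theta_0\|$, which tends to zero, and $v=\Pi_N\theta_0-\lambda g$. Then $\|v\|\ge\delta-\eta_N$.

Fix a non-zero smooth function $0\le\chi\le1$ with compact support in $(0,1)$, and let $\psi(t)=v(t)\sum_j\chi(Nt-j)$. On each cell $v$ is a polynomial of degree less than $l$. Equivalence of norms on such polynomials gives
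$$\langle v,\psi\rangle\ge c\|v\|^2,\qquad\|\psi^{(a)}\|\le C_aN^a\|v\|\quad(a=0,1,\dots).$$
By Hölder's inequality, $\|\psi\|_{+s}\le CN^s\|v\|$. Therefore
$$CN^s\|v\|\,\|\theta_0-\lambda g\|_{-s}\ge\langle\theta_0-\lambda g,\psi\rangle\ge c\|v\|^2-\eta_N\|v\|,$$
which proves the claim for large $N$. For each remaining $N$ we have $E_N>0$, since $\theta_0$ lies outside a finite union of lines. ∎

#### A.3.3 Proof of Lemma A.7

By countable additivity we may fix $K$ and restrict $(\xi_1,\xi_2)$ to a unit square.

(i) Put $\eta=1/(2K)$. For almost every $\xi_1$, infinitely many $q$ satisfy $0<q|q\xi_1|_{\mathbb Z}\le\eta$. For such a $q$, choose the integer $a\ge0$ with $4^aq|q\xi_1|_{\mathbb Z}\in(\eta/4,\eta]$, and set $N=2^aq$. Some integer $p$ then satisfies
$$\eta/(4N)<|N\xi_1-p|\le\eta/N.$$
A fraction $P_1/P_0$ with $|P_0|\le KN$ either equals $p$ or differs from it by at least $2\eta/N$. In both cases $|N\xi_1-P_1/P_0|\ge\eta/(4N)$.

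(ii) There are $O(N^3)$ admissible fractions $P_1/(P_0N)$. The set of $\xi_1$ within $N^{-3}(\log N)^{-2}$ of one of them has measure $O((\log N)^{-2})$. So does the set of $\xi_1$ for which $|q'N\xi_1|_{\mathbb Z}\le K/N$ for some $1\le q'\le N(\log N)^{-2}$.

Let $A_N$ be the union of these two sets. Then $\sum_N|A_N|/N<\infty$, so $\sum_N1_{A_N}(\xi_1)/N<\infty$ almost everywhere. By Kronecker's lemma, $\{N:\xi_1\in A_N\}$ has density zero.

For any other large $N$, the bound on $\Delta_N$ holds. Lemma A.4 also gives $q'\le N/K$ with $|q'N\xi_1|_{\mathbb Z}\le K/N$, and necessarily $q'>N(\log N)^{-2}$. Then $q=q'\lfloor N/(Kq')\rfloor$ lies in $[N/(2K),N/K]$, and $|qN\xi_1|_{\mathbb Z}\le1/q'\le(\log N)^2/N$.

(iii) There are $O(N^6)$ admissible triples. The set where the bound fails at $N$ thus has area $O(N^{-1}(\log N)^{-2})$, and the Borel–Cantelli lemma applies.

(iv) We use the second-moment method of metric number theory. For $0<\delta<1/2$, let $\psi_\delta(x)=(1-|x|_{\mathbb Z}/\delta)_+$. Its Fourier coefficients $\gamma_j=\gamma_{-j}$ lie in $[0,\delta]$, and $\gamma_0=\delta$. For an integer $a\ge1$,
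$$\sum_{j\in\mathbb Z}\gamma_{ja}=\frac1a\sum_{i=0}^{a-1}\psi_\delta(i/a)\le\delta+\frac1a.$$
With $d=\gcd(a,b)$, Parseval's identity therefore gives
$$\int_0^1\psi_\delta(ax)\psi_\delta(bx)\,dx=\sum_j\gamma_{ja/d}\,\gamma_{jb/d}\le\delta^2+\frac{\delta d}a. \tag{11}$$

Put $\delta_1=D^{-3/2}(\log D)^2$, $\delta_2=D^{-1/2}(\log D)^2$ and
$$\Sigma=\sum_{q,N}\psi_{\delta_1}(qN\xi_1)\,\psi_{\delta_2}(qN^2\xi_2),$$
where $q$ and $N$ run over the *primes* in the two stated ranges, which are disjoint. By the prime number theorem, the number $H$ of pairs $(q,N)$ has exact order $D^2/(\log D)^2$. The mean of $\Sigma$ over the square is $\mathfrak m=H\delta_1\delta_2$, of exact order $(\log D)^2$.

We bound the second moment of $\Sigma$ by separating three cases.

- Identical pairs contribute at most $\mathfrak m$.
- There are $O(HD)$ couples of pairs sharing exactly one prime. By (11), each contributes at most $(\delta_1^2+C\delta_1/D)(\delta_2^2+C\delta_2/D)\le C\delta_1\delta_2^2/D$. Their total is $O(\mathfrak m)$.
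- By (11), each couple sharing no prime contributes at most $(\delta_1^2+C\delta_1D^{-2})(\delta_2^2+C\delta_2D^{-3})\le\delta_1^2\delta_2^2(1+CD^{-1/2})$.

The variance of $\Sigma$ is therefore at most $C\mathfrak m+C\mathfrak m^2D^{-1/2}$. By Chebyshev's inequality, $\{\Sigma=0\}$ has area $O((\log D)^{-2})$. This is summable over powers of two, and the Borel–Cantelli lemma concludes. ∎

### A.4 Proof of Proposition 3.4

For $H\ge1$, the number $\sqrt2$ has a convergent $a/b$ with $H/3\le b\le H$, and $|j\sqrt2-ja/b|\le1/b$ for $0\le j<b$. Every real number is therefore within $6/H$ of some $P+\sqrt2\tilde P$, with $P,\tilde P\in\mathbb Z$ and $0\le\tilde P\le H$.

Fix a small $\eta>0$ and let $N$ be large. Choose $\kappa\in[\kappa_0/2,\kappa_0]$ with $P_0=\kappa N\mu_0\in\mathbb Z$, and set $\tilde P_0=0$. For $\nu=1,2,3$, choose integers with
$$0\le\tilde P_\nu\le\eta N^{\nu+1},\qquad|\kappa N^{\nu+1}\mu_\nu-P_\nu-\sqrt2\tilde P_\nu|\le6/(\eta N^{\nu+1}).$$
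Let $p$ and $\tilde p$ be the polynomials in (10) with moments $P_\nu N^{-\nu-1}-\kappa\mu_\nu$ and $\tilde P_\nu N^{-\nu-1}$, respectively. Both are bounded by $C\eta$, so $f=\kappa\theta_0+p$ and $\tilde f=\tilde p$ satisfy (8) if $\eta$ is small enough. By (10), $\|p+\sqrt2\tilde p\|_\infty\le CN^{-4}$.

With $g$ and $\tilde g$ from Lemma A.5, the spline $g+\sqrt2\tilde g$ belongs to $\mathcal G_N$, and
$$\|Q\kappa\theta_0-g-\sqrt2\tilde g\|_{-s}\le C(N^{-s}+N^{-4}).\qquad∎$$

### A.5 Proof of Theorem 4.1(a)

By (6), ties have probability zero. For fixed $(k,\theta)$, let $W$ be the matrix with $w_{ij}=1/k$ if $j\ne i$ is one of the $k$ leave-one-out neighbours of $i$, and $w_{ij}=0$ otherwise. Write $\mathbf m=(m(X_i))_i$ and $\boldsymbol\varepsilon=(\varepsilon_i)_i$, and define
$$b=W\mathbf m-\mathbf m,\qquad A=|b|^2+\frac nk,\qquad S=|b+W\boldsymbol\varepsilon|^2=\sum_i\big(\hat r^{(-i)}_{k,\theta}(X_i)-m(X_i)\big)^2.$$
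The constants in the next three lemmas do not depend on $k$, $\theta$ or $x>0$.

**Lemma A.8.** *With probability at least $1-Ce^{-x}$,*
$$\tfrac12\sigma^2A-Cx\le n\,CV(k,\theta)-|\boldsymbol\varepsilon|^2\le2A+Cx\qquad\text{and}\qquad S\le2A+Cx.$$

**Lemma A.9.** *With probability at least $1-C\sqrt n\,e^{-x}$,*
$$n\int(\hat r_{k,\theta}-m)^2dP_X\le C(S+n/k+x).$$

**Lemma A.10.** $\ \mathbb E|b|^2\le Cn\big((k/n)^2+\inf_\lambda\|\theta_0-\lambda\theta\|_{-s}^2\big)^{\beta_0}$.

There are at most $nD\,(\operatorname{card}\mathcal C)^{D+l}$ pairs $(k,\theta)$. Take $x=C(D+\log n)+y$. With probability at least $1-e^{-y}$, the conclusions of Lemmas A.8 and A.9 hold for all these pairs.

On this event, the minimality of $CV(\hat k,\hat\theta)$ gives $A(\hat k,\hat\theta)\le C(A(k,\theta)+x)$ for every $(k,\theta)$. Hence $n\mathcal L_n\le C(A(k,\theta)+x)$. Integrating over $y$, we obtain for every fixed pair
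$$n\,\mathbb E\mathcal L_n\le C\big(\mathbb EA(k,\theta)+D+\log n\big).$$
Choose the candidate $\theta$ attaining $\min_{N\in\mathcal N}E_N$ and $k=\lfloor n^{2\beta_0/(2\beta_0+1)}\rfloor$. Lemma A.10 completes the proof. ∎

#### A.5.1 Proof of Lemma A.8

Condition on the $X_i$. If $w_{ij}\ne0$, the ranks of $\langle\theta,X_i\rangle$ and $\langle\theta,X_j\rangle$ differ by at most $k$. So the rows of $W$ sum to $1$ and its columns to at most $2$. This gives $\|W\|_{op}\le\sqrt2$, while $\|W\|_F^2=n/k$.

The conditional variances of the errors lie in $[\sigma^2,1]$, so the conditional mean $\bar S$ of $S$ lies in $[\sigma^2A,A]$. We have
$$S=|b|^2+2b^\top W\boldsymbol\varepsilon+\boldsymbol\varepsilon^\top W^\top W\boldsymbol\varepsilon,\qquad n\,CV-|\boldsymbol\varepsilon|^2=S-2b^\top\boldsymbol\varepsilon-2\boldsymbol\varepsilon^\top W\boldsymbol\varepsilon.$$
The last term is centred because $W$ has zero diagonal. By Lemma A.2, with probability at least $1-8e^{-x}$, both left-hand sides differ from $\bar S$ by at most $C(\sqrt{Ax}+x)\le\sigma^2A/2+Cx$. ∎

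#### A.5.2 Proof of Lemma A.9

We compare the statistic and its leave-one-out versions with one deterministic function. Put $V=\langle\theta,X\rangle$, and regard these statistics as functions $\hat r$ and $\hat r^{(-i)}$ of $v=\langle\theta,\cdot\rangle$. Let $I(v)$ be the smallest closed interval centred at $v$ with $\mathbb P(V\in I(v))=k/n$, and set
$$\bar r(v)=\frac nk\,\mathbb E\big(Y1_{\{V\in I(v)\}}\big)\in[-1,1].$$

Split $\mathbb R$ into $J=\lceil n/k\rceil-1$ consecutive intervals $I_j$, each of probability $1/J\in(k/n,2k/n]$. Define
$$Z_j=1+\sup_{I\subset I_j}\Big(\Big|\sum_i1_{\{V_i\in I\}}-n\mathbb P(V\in I)\Big|+\Big|\sum_iY_i1_{\{V_i\in I\}}-n\mathbb E\,Y1_{\{V\in I\}}\Big|\Big),$$
where $I$ runs over intervals. Put $Z_j^+=Z_{j-1}+Z_j+Z_{j+1}$, with $Z_0=Z_{J+1}=0$.

If $v\in I_j$, then $I(v)$ is contained in the union of $I_j$ and its adjacent intervals. The set $\{i:V_i\in I(v)\}$ and the set of the $k$ nearest neighbours of $v$ are nested. The corresponding sums of responses therefore differ by at most $|\#\{i:V_i\in I(v)\}-k|$, and so
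$$|\hat r(v)-\bar r(v)|\le Z_j^+/k.$$
Removing one observation changes a count or a sum by at most one, so $|\hat r^{(-i)}(v)-\bar r(v)|\le3Z_j^+/k$. Both differences are also at most $2$.

The interval $I_j$ contains at most $2k+Z_j$ sample points. With $\Phi(z)=\min(z^2/k,z)$, we obtain
$$n\int(\hat r-\bar r)^2dP_V+\sum_i\big(\hat r^{(-i)}(V_i)-\bar r(V_i)\big)^2\le C\sum_j(k+Z_j)\min(1,Z_j^+/k)^2\le C\sum_j\Phi(Z_j). \tag{12}$$

To bound the last sum, replace the sample size by an independent Poisson variable of mean $n$, keeping the centring terms. The $Z_j$ become independent. Each is controlled by the suprema of two centred sums over the initial segments of $I_j$. These are compensated Poisson martingales $M$, with jumps bounded by $1$ and total intensity at most $2k$. Their terminal values satisfy $\mathbb Ee^{uM}\le e^{2ku^2}$ for $|u|\le1$. Doob's inequality gives
$$\mathbb P(\sup|M|>z)\le2e^{-\Phi(z)/8}.$$
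Hence $\mathbb Ee^{c\Phi(Z_j)}\le C$. By independence and Markov's inequality, $\sum_j\Phi(Z_j)\le C(J+x)$ except with probability $e^{-x}$.

The Poisson variable equals $n$ with probability at least $1/(e\sqrt n)$. For the original sample, the right-hand side of (12) is therefore at most $C(n/k+x)$, except with probability $e\sqrt n\,e^{-x}$.

Finally, the variables $(\bar r(V_i)-m(X_i))^2$ are independent, identically distributed and lie in $[0,4]$. By Bernstein's inequality, with probability at least $1-e^{-x}$,
$$n\,\mathbb E(\bar r(V)-m(X))^2\le2\sum_i(\bar r(V_i)-m(X_i))^2+Cx.$$
Combining this with (12) and the triangle inequality proves the lemma. ∎

#### A.5.3 Proof of Lemma A.10

By continuity it suffices to treat a fixed $\lambda\ne0$. Put $\delta=\|\theta_0-\lambda\theta\|_{-s}$, $U_i=\langle\theta_0,X_i\rangle$ and $V_i=\lambda\langle\theta,X_i\rangle+a$, where $a$ makes the two means equal. The $V_i$ define the same neighbours as $\theta$, and $\mathbb E\sum_i(U_i-V_i)^2\le Cn\delta^2$ by (6).

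The variables $T_i=F(U_i)$ form a uniform sample, with order statistics $T_{(i)}$. Relabel the observations so that $V_1<\dots<V_n$. Since $F(V_i)$ is non-decreasing in $i$, the rearrangement inequality gives
$$\sum_i(T_{(i)}-F(V_i))^2\le\sum_i(T_i-F(V_i))^2.$$
As $F$ is Lipschitz, it follows that $\mathbb E\sum_i(T_i-T_{(i)})^2\le Cn\delta^2$.

If $w_{ij}\ne0$, then $|i-j|\le k$. Using the row and column sums of $W$,
$$\sum_{i,j}w_{ij}(T_i-T_j)^2\le9\sum_i(T_i-T_{(i)})^2+3\sum_i\big(T_{(\min(i+k,n))}-T_{(\max(i-k,1))}\big)^2.$$
A sum of at most $2k$ uniform spacings has second moment at most $6k^2/n^2$. The expectation of the left-hand side is thus at most $Cn(\delta^2+k^2/n^2)$.

By (5) and Jensen's inequality,
$$\frac{\mathbb E|b|^2}n\le\frac Cn\,\mathbb E\sum_{i,j}w_{ij}|T_i-T_j|^{2\beta_0}\le C(\delta^2+k^2/n^2)^{\beta_0}.\qquad∎$$

### A.6 Proof of Theorem 4.1(b)

Let $\rho$ be the correlation of $U=\langle\theta_0,X\rangle$ and $V=\langle\theta,X\rangle$. By Lemma A.3,
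$$\mathbb E(\varphi(V)-r(U))^2\ge(1-\rho^2)\operatorname{Var}r(U)=\frac{\operatorname{Var}r(U)}{\operatorname{Var}U}\,\min_\lambda\operatorname{Var}\langle\theta_0-\lambda\theta,X\rangle.$$
Since $r$ is continuous and not constant, $\operatorname{Var}r(U)>0$. The result follows from (7). ∎

### A.7 Proofs of Corollaries 4.2, 4.3 and 5.1

For Corollary 4.2, insert the bound $E_D\le C/D$ from Theorem 3.3(a) into Theorem 4.1(a).

For Corollary 4.3, Theorem 3.3(d) gives $E_D^*=D^{-\tau+o(1)}$. Part (a) then follows from the two parts of Theorem 4.1.

For part (b), set $\beta_j=1$ whenever $e_j(t_0)>0$, and let the other coefficients vary in $\{-1,0,1\}$. This gives at least $3^{N-1}$ splines equal to $1$ at $t_0$, hence as many distinct directions. Polynomial cardinality therefore forces $\max\mathcal N\le C\log n$, and Theorem 4.1(b) applies.

For Corollary 5.1, Theorem 4.1(b) provides $\lambda_n$ with $\|\theta_0-\lambda_n\hat\theta\|_{-s}^2\le C\mathcal L_n$. The operator $S_\Omega$ is the orthogonal projection on the frequencies $|\omega|\le\Omega$. Hence, in $L^2(\mathbb R)$,
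$$\|\lambda_nS_{\Omega_n}\hat\theta-\theta_0\|\le C(1+\Omega_n^2)^{s/2}\mathcal L_n^{1/2}+\|S_{\Omega_n}\theta_0-\theta_0\|.$$
The right-hand side tends to zero in probability by Corollary 4.2. Restricting to $[0,1]$ and normalizing gives the claim. ∎
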